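\documentclass[12pt,reqno,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[theorem]{Remark}
\numberwithin{equation}{section}

\renewcommand{\P}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\V}{\mathbb V}
\newcommand{\Z}{\mathbb Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ii}{\mathrm i}
\newcommand{\ee}{\mathrm e}
\newcommand{\be}{\mathbf e}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}
\newcommand{\cL}{\mathcal L}
\newcommand{\fN}{\mathfrak N}
\newcommand{\sG}{\mathsf G}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\ZP}{Z_{\mathsf P}}
\newcommand{\ZT}{Z_{\triangle}}

\begin{document}

\title[An Edgeworth expansion for the mean starting hitting time]{An Edgeworth expansion for the mean starting hitting time on Erd\H{o}s--R\'enyi graphs of superlogarithmic degree}
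\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H^i$ be the mean starting hitting time (Kemeny's constant) of simple random walk on $\mathcal G(n,p)$, where $np/\log n\to\infty$ and $n(1-p)\to\infty$. We prove a one-term Edgeworth expansion for $H^i$, standardized by its mean and variance. It gives the exact rate and constant in the Central Limit Theorem. It also shows that, in this range, a local limit theorem on intervals of length of order $(np)^{-2}$ holds if and only if $n(1-p)^3\to\infty$. For the same densities we prove a Central Limit Theorem when the number of edges is fixed. The fluctuations are then of smaller order, and their source changes at mean degree $\sqrt n$.
\end{abstract}

\maketitle

\section{Introduction}

Hitting times measure how fast a random walk travels through a graph. When the graph is random they are random variables, and the classical questions about sums of independent variables can be asked about them: a law of large numbers, a Central Limit Theorem (CLT), the size of the error in the CLT, and the probability of short intervals. This note answers the last two questions for the mean starting hitting time.

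Let $G$ be an Erd\H{o}s--R\'enyi graph $\mathcal G(n,p)$ on $\{1,\dots,n\}$, with $p=p_n$ and $q=1-p$. We assume throughout that
\begin{equation}\label{A}
np/\log n\to\infty\qquad\text{and}\qquad nq\to\infty .
\end{equation}
Let $d_j$ be the degree of $j$ and $M$ the number of edges. Put $N=\binom n2$ and $\sigma^2=\V M=Npq$. If $G$ is connected, simple random walk on $G$ has stationary distribution $\pi_j=d_j/(2M)$. Writing $H_{ij}$ for the expected hitting time of $j$ from $i$, the \emph{mean starting hitting time} is
\[
H^i=\sum_j\pi_jH_{ij}.
\]
It does not depend on $i$ and is also called Kemeny's constant, so we abbreviate $K=H^i$. We set $K=0$ if $G$ is disconnected, an event whose probability is smaller than every power of $1/n$.

L\"owe and Torres \cite{LTo} showed that $K=n(1+o(1))$ with high probability in sufficiently dense graphs, and Sylvester \cite{Syl} treated graphs close to the connectivity threshold. The closest work to ours is that of L\"owe and Terveer \cite{LTe}, whose preprint states a CLT for $K$, without a rate, for monotone sequences $p_n$ satisfying \eqref{A}; see Remark \ref{rem:compare}. Hitting times of a fixed target are studied in \cite{LTe25,OS,GJS}, and a CLT for meeting times is proved in \cite{BK}. Bodirsky, Ciardo and Kang \cite{BCK} determined when adding an edge can increase $K$. We know of no earlier rate of convergence or local limit theorem for $K$, and of no CLT for $K$ with a fixed number of edges.

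Our results rest on the fact that $K$ fluctuates on two scales. Each edge lowers $K$ by almost the same amount
\[
h=-\operatorname{Cov}(K,M)/\sigma^2 .
\]
Thus $K/h$ is a lattice variable plus a remainder. The remainder comes from paths with three edges and from triangles, and its variance is asymptotic to
\begin{equation}\label{rho}
\rho^2=q^3\Bigl(\frac1{2p}+\frac{3np}2\Bigr).
\end{equation}
Note that $\rho\to\infty$ if and only if $nq^3\to\infty$, and $\rho\to0$ if and only if $nq^3\to0$. What is left of the lattice is described by the periodic function
\[
S_\rho(x)=\sum_{k\ge1}\ee^{-2\pi^2k^2\rho^2}\,\frac{\sin(2\pi kx)}{\pi k}.
\]
Let $\fN$ be a standard normal variable, with distribution function $\Phi$ and density $\phi$, and let $s^2=\V K$.

\begin{theorem}\label{main}
Assume \eqref{A}. Then $h\sim2/(np)^2$, $s^2\sim 2q/(n^2p^3)$, and uniformly in $x\in\mathbb R$
\[
\P\Bigl(\frac{K-\E K}{s}\le x\Bigr)=\Phi(x)+\frac{\phi(x)}{\sigma}\Bigl[\frac{5-4p}{6}(1-x^2)+S_\rho\Bigl(\frac{sx}h-Np\Bigr)\Bigr]+o\Bigl(\frac1\sigma\Bigr).
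\]
\end{theorem}

The expansion uses the exact values of $\E K$, $s$ and $h$, since leading-order asymptotics do not suffice at this accuracy.

\begin{cor}\label{cor:main}
Assume \eqref{A}.

\noindent{\rm a)} The error in the CLT satisfies
\[
\sigma\sup_x\Bigl|\P\Bigl(\frac{K-\E K}{s}\le x\Bigr)-\Phi(x)\Bigr|=\frac1{\sqrt{2\pi}}\Bigl(\frac{5-4p}6+\max S_\rho\Bigr)+o(1).
\]
Here $\max S_\rho\in[0,\frac12]$ tends to $0$ if $nq^3\to\infty$ and to $\frac12$ if $nq^3\to0$.

\noindent{\rm b)} The local limit theorem
\[
\sup_x\bigl|\sigma\,\P(x<K-\E K\le x+bh)-b\,\phi(x/s)\bigr|\to0\quad\text{for every fixed }b>0
\]
holds if and only if $nq^3\to\infty$.
\end{cor}

When the number of edges is fixed, only the second scale is left.

\begin{theorem}\label{gnm}
Let $G$ be uniformly distributed on the graphs with $n$ vertices and $m$ edges, and suppose that $p=m/N$ satisfies \eqref{A}. Then, with mean and variance taken in this model,
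\[
\V K\sim q^3\Bigl(\frac{2n}{(np)^5}+\frac6{(np)^3}\Bigr)\qquad\text{and}\qquad\frac{K-\E K}{\sqrt{\V K}}\Longrightarrow\fN .
\]
\end{theorem}

The first summand comes from paths and dominates for $np\ll\sqrt n$. The second comes from triangles and dominates for $np\gg\sqrt n$.

\begin{rem}\label{rem:compare}
Theorem \ref{main} also corrects the variance in Theorem 1.1 of the March 2020 preprint of \cite{LTe}; we make no claim about the constants in the journal version. The normalization used there satisfies $(2n\theta_n)^2\sim4q/(n^2p^3)$. In that normalization our limiting variance is $1/2$, whereas the stated one is $1+p^*(1-p^*)/2$ with $p^*=\lim p_n$. The argument there replaces the degrees by independent binomial variables that are also independent of the edges. This loses the identity, valid for every $c\neq0$,
\[
\sum_{i,j}\frac{a_{ij}}{d_id_j}=\frac{2n}c-\frac{2M}{c^2}+\sum_{i,j}a_{ij}\Bigl(\frac1{d_i}-\frac1c\Bigr)\Bigl(\frac1{d_j}-\frac1c\Bigr),
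\]
in which $(a_{ij})$ is the adjacency matrix. For $c=np$ the term $-2M/c^2$ gives our $s^2$.
\end{rem}

Several ingredients have predecessors. First differences of $K$, with the second and third spectral moments computed explicitly and the others bounded through operator norms, are analysed in \cite{BCK}. Single-edge influences also control the remainder in \cite{BK}. We need in addition the fluctuations of the first differences, and sums of second differences. The expansion in centered subgraph counts follows Janson \cite{Jan}. The function $S_\rho$ is a smoothed form of Esseen's lattice correction \cite{Ess}. A partly smoothed lattice was found for counts of arithmetic progressions in \cite{BSS}, and failures of local limit theorems caused by the edge count appear in \cite{SS}. Our use of Stein's method follows Nourdin and Peccati \cite{NP}, in the discrete setting of \cite{NPR}; see also \cite{FL}. The bound on the characteristic function is in the spirit of R\"ollin and Ross \cite{RR}.

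Section 2 recalls the spectral formula for $K$ and fixes notation. Section 3 estimates the effect of changing one or two edges, and Section 4 identifies the remainder. Theorem \ref{gnm} is proved in Section 5. Sections 6 and 7 produce the periodic term and the skewness term, and Section 8 combines them. Two auxiliary results are proved in an appendix.

\section{The spectral formula and some notation}

Put
\[
d=(n-1)p,\qquad \beta=\frac qd+\frac q{\sqrt n},\qquad \xi=\sqrt{\frac qd}+\frac{\log n}n .
\]
We always take $n$ large. By \eqref{A},
\[
dq\to\infty,\qquad \rho\asymp\sigma\beta=o(\sigma),\qquad 1/d\le\xi=O(d^{-1/2}).
\]
Pointwise bounds $O(\cdot)$ and $o(\cdot)$ are deterministic and uniform in the vertices involved. We pass to subsequences whenever we distinguish regimes.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-c})$ for every $c$. Since $p,q\ge1/n$, such an event also holds w.o.p.\ for all graphs obtained from $G$ by switching one pair. We have $0\le K\le n^3$. All functions of $G$ that we integrate are bounded by a power of $n$, and all our scales are bounded below by a power of $1/n$. We therefore drop exceptional events from expectations without comment.

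\subsection*{The spectral formula}
Let $A=(a_{ij})$ be the adjacency matrix, $D=\operatorname{diag}(d_i)$, $P=D^{-1}A$, and let $J$ be the all-ones matrix. The letters $e,f$ denote pairs of vertices. Put $y_e=a_e-p$, $Y=A-p(J-I)$ and $\bar M=\sum_ey_e=M-Np$. With $\varepsilon=(\log n/d)^{1/4}$ and a large absolute constant $C_0$, call a graph \emph{typical} if
\begin{equation}\label{typ}
|d_i-d|\le\varepsilon d,\qquad |(A^2)_{ij}-pd|\le\varepsilon d\quad\text{for all } i\ne j,\qquad\|Y\|\le C_0d\xi .
\end{equation}
By Lemma \ref{lem:typ}, $G$ is typical w.o.p. A weighted graph is \emph{good} if it arises from a typical graph by moving at most two of the $a_e$ within $[0,1]$. Good graphs satisfy \eqref{typ} with the right-hand sides doubled.

Let $1=\lambda_1,\lambda_2,\dots,\lambda_n$ be the eigenvalues of $P$. For connected graphs $K=\sum_{k\ge2}(1-\lambda_k)^{-1}$, see \cite[Section 3]{Lov}. With $\Pi=I-J/n$, the matrix
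\[
X=P-J/n=D^{-1}(Y-pI)\Pi
\]
has eigenvalues $0,\lambda_2,\dots,\lambda_n$, and $\|X\|=O(\xi)$ on good graphs. These graphs are therefore connected, and since $\tr P=0$,
\begin{equation}\label{spec}
K=n-4+\tr P^2+\tr P^3+T,\qquad T=\sum_{k\ge4}\tr X^k .
\end{equation}
We have $X^k=P^k-JP^{k-1}/n$. For fixed $k$ the column sums of $P^{k-1}$ are $1+o(1)$ on good graphs, so
\begin{equation}\label{powers}
(X^k)_{ij}=(1+o(1))\,d^{-k}(A^k)_{ij}-(1+o(1))/n .
\end{equation}
In particular,
\begin{equation}\label{entries}
X_{ij}=O(1/d),\qquad (X^2)_{ij}=\bigl(q\one_{\{i=j\}}+o(1)\bigr)/d .
\end{equation}

\subsection*{Differences}
For a function $U$ of the graph let $\Delta_eU=U|_{a_e=1}-U|_{a_e=0}$, so that $\Delta_e\Delta_e=0$. Put
\[
\cE_1(U)=pq\sum_e\E|\Delta_eU|^2,\qquad\cE_2(U)=(pq)^2\sum_{e,f}\E|\Delta_f\Delta_eU|^2 .
\]
The monomials $\prod_{e\in S}y_e$ form an orthogonal basis, and $\cL=\sum_ey_e\Delta_e$ multiplies such a monomial by $|S|$. The following standard facts are read off from this basis. First,
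\begin{equation}\label{ES}
\V U\le\cE_1(U),\qquad \E|\cL U|^2=\cE_1(U)+\cE_2(U).
\end{equation}
Second, for centered $U$ and its centered preimage $\tilde U=\cL^{-1}U$,
\begin{gather}
\E[UU']=pq\sum_e\E[\Delta_e\tilde U\,\Delta_eU'],\label{cov}\\
\Delta_e\tilde U=\int_0^1\mathcal P_t\Delta_eU\,\mathrm dt,\qquad\Delta_f\Delta_e\tilde U=\int_0^1t\,\mathcal P_t\Delta_f\Delta_eU\,\mathrm dt .\label{mehler}
\end{gather}
Here $\mathcal P_t$ averages over the graph in which each $a_e$ is independently kept with probability $t$ and resampled otherwise. Third, if the real functions $g_e$ do not depend on $a_e$, then $\E[y_eg_ey_fg_f]=(pq)^2\E[\Delta_fg_e\,\Delta_eg_f]$ for $e\ne f$. Hence
\begin{equation}\label{div}
\E\Bigl(\sum_ey_eg_e\Bigr)^2\le pq\sum_e\E g_e^2+(pq)^2\sum_{e,f}\E(\Delta_fg_e)^2 .
\end{equation}

\section{Changing one or two edges}

Call weights $\kappa_f\ge0$ \emph{admissible} if $\sum_{f\ni k}\kappa_f\le3d$ for every vertex $k$. Examples are $\kappa_f=p$, and $\kappa_f=|y_f|$ taken from any typical graph. Write $\partial_e$ for the derivative in $a_e$, and $\be_i$ for the unit vectors. We begin with the tail in \eqref{spec}.

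\begin{lem}\label{lem:tail}
{\rm a)} On good graphs $\partial_eT=O(\xi^3/d)$. If $e\cap f\ne\emptyset$, then
\[
\partial_f\partial_eT=O(\xi^2/d^2)\qquad\text{and}\qquad\partial_f\partial_eT=\bigl(16q\one_{\{e=f\}}+o(1)\bigr)d^{-3}.
\]
{\rm b)} On typical graphs, for every $e$ and all admissible weights,
\[
\sum_{f:f\cap e=\emptyset}\kappa_f|\Delta_f\Delta_eT|=O(d^{-2}),\qquad p\sum_{f:f\cap e=\emptyset}\Delta_f\Delta_eT=o(d^{-2}).
\]
\end{lem}

\begin{proof}
For $e=\{i,j\}$ we have $\partial_eX=\be_iv_i^\top+\be_jv_j^\top$, where $v_i=(\be_j-P^\top\be_i)/d_i$ and $v_j$ is defined symmetrically. Thus
\begin{equation}\label{dT}
\partial_eT=\sum_{m\ge3}(m+1)\sum_{x\in e}v_x^\top X^m\be_x .
\end{equation}

a) Since $\|P^\top\be_i\|\le d_i^{-1/2}$, we have $\|v_x\|=O(1/d)$, which gives the first bound. In trace norm, $\partial_eX=A_e/d+o(1/d)$ with $A_e=\be_i\be_j^\top+\be_j\be_i^\top$, and $\partial_f\partial_eX=O(d^{-2})$. Now
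\[
\partial_f\partial_eT=\sum_{k\ge4}k\Bigl[\tr(X^{k-1}\partial_f\partial_eX)+\sum_{a+b=k-2}\tr\bigl(X^a(\partial_fX)X^b\partial_eX\bigr)\Bigr].
\]
This is $O(\xi^2/d^2)$, and it equals
\[
4d^{-2}\tr\bigl(X^2A_fA_e+XA_fXA_e+A_fX^2A_e\bigr)+o(d^{-3}).
\]
By \eqref{entries} the trace of the middle product is $O(d^{-2})$. Each of the other two traces is $(X^2)_{ii}+(X^2)_{jj}$ if $e=f$, and an off-diagonal entry of $X^2$ otherwise. Another use of \eqref{entries} proves a).

b) Since $\Delta_eT=\int_0^1\partial_eT\,\mathrm da_e$, it suffices to prove the bounds for $\Delta_f\partial_eT$ with $a_e\in[0,1]$ fixed. Let $f=\{k,l\}$ be disjoint from $e$, and let $\tau_f=1-2a_f$. Switching $f$ leaves $v_i,v_j$ unchanged and replaces $X$ by $X+\tau_fE_f$, where
\[
E_fw=\frac{w_l-(Pw)_k}{d_k+\tau_f}\,\be_k+\frac{w_k-(Pw)_l}{d_l+\tau_f}\,\be_l .
\]
Splitting each product at its first and last factor $E_f$ gives
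\[
\Delta_fX^m=\sum_{a+b=m-1}X^aE_fX^b+\tau_f\sum_{a+b+c=m-2}X^aE_f(X+\tau_fE_f)^cE_fX^b .
\]
Insert this in \eqref{dT}. The vectors $r=(X^a)^\top v_x$ and $w=X^b\be_x$ do not depend on $f$. With
\[
\gamma_f=(|r_k|+|r_l|)\bigl(|w_k|+|w_l|+|(Pw)_k|+|(Pw)_l|\bigr)
\]
we have
\[
|r^\top E_fw|\le Cd^{-1}\gamma_f,\qquad|r^\top E_f(X+\tau_fE_f)^cE_fw|\le Cd^{-2}(C\xi)^c\gamma_f .
\]
By Cauchy--Schwarz and $\|P\|\le2$,
\[
\sum_f\kappa_f\gamma_f\le Cd\,\|r\|\,\|w\|\le C(C\xi)^{a+b}.
\]
Summing over $m\ge3$, the terms of the first kind contribute $O(\xi^2/d)=O(d^{-2})$ to the weighted sum, and those of the second kind $O(\xi/d^2)=o(d^{-2})$. This proves the first bound.

For the signed sum only the first kind remains. Replacing $d_k+\tau_f$ by $d_k$ in these terms costs $O(\xi^2/d^2)$ in total. After this replacement $p\sum_fr^\top E_fw$ becomes
\[
p\sum_{k\notin e}\frac{r_k}{d_k}\sum_{l\notin e\cup\{k\}}\bigl((\Pi w)_l-(Xw)_k\bigr).
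\]
The coordinates of $\Pi w$ sum to zero, so the inner sum is at most $3\|w\|+n|(Xw)_k|$ in modulus. The expression is thus at most $C(n^{-1/2}+\xi)\|r\|\|w\|$ in modulus. Summing over $a,b,m$ gives $o(\xi^2/d)=o(d^{-2})$.
\end{proof}

\begin{prop}\label{prop:diff}
On typical graphs, for every $e$ and all admissible weights,
\[
\Delta_eK=-\frac{2+o(1)}{d^2},\qquad\sum_f\kappa_f|\Delta_f\Delta_eK|=O(d^{-2}),\qquad p\sum_f\Delta_f\Delta_eK=\frac{4+o(1)}{d^2}.
\]
\end{prop}

\begin{proof}
By Lemma \ref{lem:tail}, $T$ contributes $o(d^{-2})$, $O(d^{-2})$ and $o(d^{-2})$ to the three quantities. It remains to consider
\[
K_0=\tr P^2+\tr P^3=\sum_{\text{edges }xy}\frac2{d_xd_y}+\sum_{\text{triangles }xyz}\frac6{d_xd_yd_z}.
\]
The first and second differences of $1/d_x$ in pairs containing $x$ are $-(1+o(1))d^{-2}$ and $(2+o(1))d^{-3}$. Two vertices have $(p+o(1))d$ common neighbors, and each vertex lies in $(p+o(1))d^2/2$ triangles. Hence
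\[
d^2\Delta_eK_0=(2-4)+(6p-6p)+o(1),
\]
which gives the first claim.

Let $e=\{i,j\}$ and $f=\{i,l\}$ with $l\ne j$. We list the contributions to $d^3\Delta_f\Delta_eK_0$, up to $o(1)$. The edges $e$ and $f$ give $-2$ each, and the other edges at $i$ give $4$. The triangle $ijl$ gives $6a_{jl}$, the triangles containing exactly one of $e,f$ give $-12p$, and the other triangles at $i$ give $6p$. Edges and triangles containing $j$ and $l$ but not $i$ give $O(1/d)$. Thus
\[
\Delta_f\Delta_eK_0=d^{-3}\bigl(6(a_{jl}-p)+o(1)\bigr).
\]
These pairs contribute $O(d^{-2})$ to the weighted sum. As $\sum_l(a_{jl}-p)=o(d)$, they contribute $o(d^{-2})$ to the signed sum.

Now let $f=\{k,l\}$ be disjoint from $e$, and put
\[
\alpha_f=a_{ik}+a_{il}+a_{jk}+a_{jl},\qquad\alpha_f'=(a_{ik}+a_{jl})(a_{il}+a_{jk})\le\alpha_f .
\]
Each of the $\alpha_f$ edges between $e$ and $f$ contributes $2+o(1)$ to $d^4\Delta_f\Delta_eK_0$. The triangles on such an edge with third vertex outside $e\cup f$ contribute $6p+o(1)$. Each of the $\alpha'_f$ triangles on $e\cup f$ completed by $e$ or $f$ contributes $-6+o(1)$. Thus
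\[
\Delta_f\Delta_eK_0=d^{-4}\bigl((2+6p+o(1))\alpha_f-6\alpha'_f\bigr).
\]
Finally, $\sum_f\kappa_f\alpha_f\le3d(d_i+d_j)$, while \eqref{typ} gives
\[
p\sum_f\alpha_f=(2+o(1))d^2,\qquad p\sum_f\alpha_f'=(2p+o(1))d^2 .
\]
Since $2(2+6p)-12p=4$, the other two claims follow.
\end{proof}

By symmetry $h=-\E\Delta_eK$, so $h\sim2/d^2$. From now on we work with
\[
F=\frac{K-\E K}h,\qquad R=F+\bar M .
\]
By construction $\E R=0$ and $\E\Delta_eR=0$, so $R$ is orthogonal to $\bar M$.

\begin{cor}\label{cor:diff}
W.o.p., for every $e$,
\begin{gather}
|\Delta_eR|+|\Delta_e\tilde R|=o(1),\label{D1}\\
\sum_f(|y_f|+p)\bigl(|\Delta_f\Delta_eR|+|\Delta_f\Delta_e\tilde R|\bigr)=O(1),\label{D2}\\
p\sum_f\Delta_f\Delta_e(R+\tilde R)=3+o(1).\label{D3}
\end{gather}
Moreover, $\cE_2(R)=o(\sigma^2)$.
\end{cor}

\begin{proof}
For $R$ the bounds are Proposition \ref{prop:diff}, and the signed sum is $2+o(1)$. For $\tilde R$ use \eqref{mehler} and apply the proposition to the resampled graph, with the weights $|y_f|$ of the original graph. The signed sum is then $1+o(1)$. By Markov's inequality, the contribution of atypical resampled graphs is w.o.p.\ smaller than any fixed power of $1/n$. Finally, \eqref{D1} gives $\max_f|\Delta_f\Delta_eR|=o(1)$ w.o.p. Together with \eqref{D2} this bounds $\cE_2(R)$.
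\end{proof}

\section{Rewriting $H^i$ with paths and triangles}

Let $\ZP$ and $\ZT$ be the sums of $\prod_{e\in S}y_e$ over all three-edge paths $S$ and over all triangles $S$ of the complete graph, respectively. Put
\[
R_0=d^{-2}\ZP+3d^{-1}\ZT .
\]
There are asymptotically $n^4/2$ such paths and $n^3/6$ triangles. Hence $\E R_0^2\sim\rho^2$ and $\|\Delta_eR_0\|_2^2=3\E R_0^2/\sigma^2\asymp\beta^2$.

\begin{prop}\label{prop:R0}
We have $\|\Delta_eR-\Delta_eR_0\|_2=o(\beta)$. Consequently, $\|R-R_0\|_2=o(\rho)$ and $\cE_1(R)=O(\rho^2)$.
\end{prop}

\begin{proof}
Let $e=\{1,2\}$ and $\eta=\sqrt{q/d}$. Because $dq\to\infty$,
\[
1/d\le\eta,\qquad p\sigma/d^2+p\eta^2=O(\eta/\sqrt n),\qquad\eta^3+\eta/\sqrt n=o(\beta).
\]
Write $O_2(x)$ for a variable whose $L^2$ norm on the typical event is $O(x)$. Write $U\simeq U'$ if $U-U'$ is a constant plus a variable whose $L^2$ norm on that event is $o(\beta)$. Since $h\sim2/d^2$, and since $\Delta_eR$ and $\Delta_eR_0$ are centered, it suffices to show that $\frac{d^2}2\Delta_eK\simeq\Delta_eR_0$. The consequences then follow from \eqref{ES}.

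Below $i\in\{1,2\}$, and $k,l$ range over $\{3,\dots,n\}$. For $\emptyset\ne I\subseteq\{1,2\}$ put
\[
z_i=\sum_ky_{ik},\quad u_i=\frac d{d+q+z_i},\qquad z_k^I=\sum_{x\notin I\cup\{k\}}y_{kx},\quad u_k^I=\frac d{d+|I|q+z^I_k}.
\]
The degree of $i$ in $G-e$ is $\delta_i=d-p+z_i$, and $u_i=d/(\delta_i+1)$. The variable $u_k^I$ is independent of the pairs meeting $I$, and it equals $d/d_k$ when $k$ is adjacent to all of $I$. Each $z$ has $L^r$ norm $O(\sqrt{dq})$ for fixed $r$. So each $u$, with its corresponding $z$, satisfies
\begin{equation}\label{uz}
\|u-1\|_r=O(\eta),\qquad\|u-1+z/d\|_r=O(\eta^2).
\end{equation}
The differences of $\sum_ku_k^I$ are $O(1/d)$ w.o.p., so by \eqref{ES} its standard deviation is $O(\sigma/d)$. The exact formulas that open Steps 1 and 2 also appear in \cite[Lemma 3.5 and its proof]{BCK}.

\emph{Step 1: the second moment.} Adding $e$ creates one edge and reweights the edges at $1$ and $2$. With $w_i=\delta_i^{-1}\sum_ka_{ik}u_k^i$, this gives
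\[
\frac{d^2}2\Delta_e\tr P^2=u_1u_2-\sum_iu_iw_i=-1+(u_1-1)(u_2-1)-\sum_iu_i(w_i-1).
\]
By \eqref{uz}, $(u_1-1)(u_2-1)=z_1z_2/d^2+O_2(\eta^3)$. Moreover $\E u_k^i=1-q^{n-1}$, and $q^{n-1}\le \ee^{-d}$ is negligible. By independence,
\begin{align*}
\frac{\delta_i}d(w_i-1)&=\frac1d\sum_ky_{ik}(u_k^i-1)+\frac pd\sum_k(u_k^i-1)\\
&=-\frac1{d^2}\sum_ky_{ik}z_k^i+O_2\Bigl(\eta^3+\frac{p\sigma}{d^2}\Bigr).
\end{align*}
The main term is $O_2(\eta^2)$, and $u_id/\delta_i=1+o(1)$ on typical graphs. Therefore
\begin{equation}\label{U}
\frac{d^2}2\Delta_e\tr P^2\simeq U_e:=\frac1{d^2}\Bigl(z_1z_2+\sum_{i,k}y_{ik}z_k^i\Bigr)=\frac{\Delta_e\ZP+3\Delta_e\ZT}{d^2}\simeq\frac{\Delta_e\ZP}{d^2}.
\end{equation}
The last step uses $\Delta_e\ZT=\sum_ky_{1k}y_{2k}=O_2(dq/\sqrt n)$.

\emph{Step 2: the third moment.} In the same way,
\begin{equation}\label{third}
\frac{d^2}2\Delta_e\tr P^3=3u_1u_2C_{12}-\frac32\sum_i\frac{u_id}{\delta_i}\,C_i,
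\end{equation}
where
\[
C_{12}=\frac1d\sum_ka_{1k}a_{2k}u_k^{12},\qquad C_i=\sum_{k,l}a_{ik}a_{il}b_{kl},\qquad b_{kl}=\frac{a_{kl}u_k^iu_l^i}{d^2}.
\]
Expand $a_{1k}a_{2k}=p^2+p(y_{1k}+y_{2k})+y_{1k}y_{2k}$. The first resulting term of $C_{12}$ has mean $p(1+O(\eta))$ and standard deviation $O(p^2\sigma/d^2)$. Replacing $u_k^{12}$ by $1$ in the other two costs $O_2(p\eta^2)$ and $O_2(\eta q/\sqrt n)$. So, with a constant $c=1+O(\eta)$,
\[
C_{12}=p\bigl(c+(z_1+z_2)/d\bigr)+d^{-1}\Delta_e\ZT+O_2(\eta/\sqrt n).
\]

The matrix $(b_{kl})$ is independent of the pairs at $i$, and its row sums satisfy
\[
d\sum_lb_{kl}=u_k^i\Bigl(\frac1d\sum_la_{kl}+\frac1d\sum_la_{kl}(u_l^i-1)\Bigr)=1+O_2(\eta).
\]
Indeed, the square of the last summand in the parentheses is at most $2d^{-1}\sum_la_{kl}(u_l^i-1)^2$ w.o.p., and conditioning on $a_{kl}=1$ changes $z_l^i$ by at most $1$. Now expand
\[
C_i=p^2\sum_{k,l}b_{kl}+2p\sum_ky_{ik}\sum_lb_{kl}+\sum_{k,l}y_{ik}y_{il}b_{kl}.
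\]
The first term has mean $p(1+O(\eta))$. Its standard deviation is $O(p^2\sigma/d^2)$, because the differences of $\sum b_{kl}$ are $O(d^{-2})$ w.o.p. The second term is $2pz_i/d+O_2(p\eta^2)$. The third has second moment $2(pq)^2\E\sum b_{kl}^2=O(\eta^2/n)$. So, with a constant $c'=1+O(\eta)$,
\[
C_i=p\bigl(c'+2z_i/d\bigr)+O_2(\eta/\sqrt n).
\]
The prefactors in \eqref{third} are $1+o(1)$ on typical graphs. More precisely,
\[
u_1u_2=1-\frac{z_1+z_2}d+O_2(\eta^2),\qquad\frac{u_id}{\delta_i}=\frac d{d-p}\Bigl(1-\frac{2z_i}d+O_2(\eta^2)\Bigr).
\]
In each product the terms linear in $z_1,z_2$ cancel up to $O_2(p\eta^2)$, and the quadratic terms are also $O_2(p\eta^2)$. Hence $\frac{d^2}2\Delta_e\tr P^3\simeq3d^{-1}\Delta_e\ZT$.

\emph{Step 3: the tail.} Put $Q=\sum_{m\ge3}(m+1)X^m$. By \eqref{dT} and Taylor's formula around $G$,
\[
\Delta_eT=\frac{(\Pi Q)_{21}}{d_1}+\frac{(\Pi Q)_{12}}{d_2}+T',\qquad T'=-\sum_i\frac{(XQ)_{ii}}{d_i}+\frac{1-2a_e}2\,\partial_e^2T,
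\]
where the second derivative is taken at a good graph. The typical event is invariant under relabeling, and on it the squared entries of $\Pi Q$ sum to $O(n\xi^6)$. Each off-diagonal entry is therefore $O_2(\xi^3/\sqrt n)$. As $d\xi^3=o(q)$, we obtain $d^2\Delta_eT\simeq d^2T'$.

By Lemma \ref{lem:tail}, $d^2T'=O(d\xi^4+\xi^2)=O(\xi^2)$. This is $o(\beta)$ if $d/\sqrt n\to\infty$. Suppose instead that $d=O(\sqrt n)$. Then $p\to0$, $\beta\asymp1/d$, and the bounded variable $d^3T'$ satisfies
\[
d^3T'=-4d^2\sum_i(X^4)_{ii}+8(1-2a_e)+o(1).
\]
It suffices to show that it converges in probability to a constant. On typical graphs $(A^4)_{ii}=(2+o(1))d^2+L_i$, where $L_i$ is twice the number of $4$-cycles through $i$. Its mean is $\ell\sim d^4/n=O(d^2)$. Two distinct such cycles that share $j\ge1$ edges share at least $j$ vertices other than $i$, so $\V L_i=O(\ell+\ell^2/d)=o(d^4)$. By \eqref{powers}, $d^2(X^4)_{ii}\to2$ in probability. Thus $d^3T'\to-8$ in probability, and $d^2\Delta_eT\simeq0$ in both cases. Adding the three steps completes the proof.
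\end{proof}

Since $R$ is orthogonal to $\bar M$, we obtain
\begin{equation}\label{vs}
\varsigma^2:=\V F=s^2/h^2=\sigma^2+\E R^2\sim\sigma^2 .
\end{equation}
This gives the asymptotics of $s^2$ in Theorem \ref{main}. Proposition \ref{prop:R0} and Lemma \ref{lem:joint} also yield
\begin{equation}\label{joint}
(\bar M/\sigma,\,R/\rho)\Longrightarrow(\fN_1,\fN_2)
\end{equation}
with independent standard normal limits. Two further estimates will be needed in Section 6.

\begin{lem}\label{lem:spread}
If $\rho\to\infty$, then $\E|\Delta_eR|\ge c\beta$ for some $c>0$, and $\cE_2(R)=o(\rho^4)$.
\end{lem}

\begin{proof}
Up to $o(\beta)$ in $L^2$, $\Delta_eR$ equals $U_e+3d^{-1}\Delta_e\ZT$, with $U_e$ from \eqref{U}. Conditioning on the $z_k^i$ gives
\[
\E\Bigl(\sum_ky_{ik}z_k^i\Bigr)^4\le3(pq)^2\,\E\Bigl(\sum_k(z_k^i)^2\Bigr)^2+pq\sum_k\E(z_k^i)^4=O((dq)^4),
\]
so $\|U_e\|_4=O(\beta)$. If $np^2q^2$ is bounded away from $0$, then also $\|d^{-1}\Delta_e\ZT\|_4=O(\beta)$. If $np^2q^2\to0$, then $nq^3\to\infty$ forces $p\to0$. In that case $d=o(\sqrt n)$ and $\|d^{-1}\Delta_e\ZT\|_2=o(\beta)$. Either way, $\Delta_eR$ is within $o(\beta)$ in $L^2$ of a variable $U$ with $\|U\|_2\asymp\beta$ and $\|U\|_4=O(\beta)$. H\"older's inequality $\|U\|_2^3\le\|U\|_1\|U\|_4^2$ gives the first claim.

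If $d\le n^{1/3}$, then $\sigma^2\le nd\le n^2/d^2=O(\rho^4)$, and the second claim follows from Corollary \ref{cor:diff}. Let $d\ge n^{1/3}$. Then w.o.p.\ $\|X\|=O(n^{-1/6})$ and $\max_i|d_i/d-1|\le n^{-1/10}$. Truncate \eqref{spec} at a large fixed order, and replace each $1/d_i$ by a Taylor polynomial of large fixed order around $d$. This gives a polynomial $R'$ of bounded degree in the $a_e$ with $\|R-R'\|_2\le n^{-10}$. Bounded degree implies $\cE_2(R')\le C\cE_1(R')$, and every $U$ satisfies $\cE_j(U)\le N^j\|U\|_2^2$. Hence $\cE_2(R)\le C\cE_1(R)+o(1)=O(\rho^2)$.
\end{proof}

\section{A CLT for a fixed number of edges}

\begin{prop}\label{prop:cond}
Let $m=m_n$ be integers with $m-Np=O(\sigma)$. Conditionally on $M=m$, the variable $R/\rho$ converges to $\fN$ in distribution, together with its first two moments.
\end{prop}

\begin{proof}
Fix $t$, and let $g(j)$ be one of
\[
\E[\ee^{\ii tR/\rho}\mid M=j],\qquad\E[R/\rho\mid M=j],\qquad\E[R^2/\rho^2\mid M=j]^{1/2}.
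\]
Put $M'=M-a_e$. The function $R$ is invariant under relabeling. So, given $M'=j$, the variables $R(G-e)$ and $R(G+e)$ have the laws of $R$ given $M=j$ and given $M=j+1$. Using Minkowski's inequality for the third choice of $g$, we get
\[
|g(j+1)-g(j)|^2\le C\rho^{-2}\,\E[(\Delta_eR)^2\mid M'=j].
\]
By the de Moivre--Laplace theorem, $\P(M'=j)\ge c/\sigma$ for $|j-m|\le\sigma$. Therefore
\[
\sum_{|j-m|\le\sigma}|g(j+1)-g(j)|^2\le C\sigma\beta^2/\rho^2=O(1/\sigma).
\]
By Cauchy--Schwarz, $|g(j)-g(m)|\le C\sqrt\delta$ whenever $|j-m|\le\delta\sigma$ and $0<\delta<1$.

Now condition instead on $|M-m|\le\delta\sigma$, with $\delta$ fixed. The three quantities then converge to $\ee^{-t^2/2}$, $0$ and $1$. This follows from \eqref{joint} and the uniform integrability of $R^2/\rho^2$, which holds because $\E R^2/\rho^2\to1=\E\fN^2$. Letting $\delta\to0$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gnm}]
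Condition $\mathcal G(n,p)$, with $p=m/N$, on $M=m$. On this event $K$ is a constant plus $hR$. Apply Proposition \ref{prop:cond}, and insert \eqref{rho} in $h^2\rho^2\sim4\rho^2/(np)^4$.
\end{proof}

\section{The characteristic function}

Let $\varphi(t)=\E\ee^{\ii tF}$. Since $F-R$ takes values in $Np+\Z$, the function $\varphi$ may be large near each multiple of $2\pi$.

\begin{prop}\label{prop:cf}
For every fixed $k\in\Z$,
\[
\int_{-\pi}^{\pi}\Bigl|\varphi(2\pi k+\theta)-\exp\Bigl(2\pi\ii kNp-2\pi^2k^2\rho^2-\frac{\sigma^2\theta^2}2\Bigr)\Bigr|\,\mathrm d\theta=o(1/\sigma).
\]
\end{prop}

\begin{proof}
Put $t=2\pi k+\theta$ and $V=tR-\theta\bar M$, so that $\varphi(t)=\ee^{2\pi\ii kNp}\,\E\ee^{\ii V}$. Define
\[
\chi_e=\tfrac12\Delta_eV=\tfrac12(t\Delta_eR-\theta),\qquad\omega_e=|y_e|\sin\chi_e+\ii y_e\cos\chi_e .
\]
Let $V_e$ be the arithmetic mean of the values of $V$ at $a_e=0$ and $a_e=1$. Checking both values of $a_e$ shows that $\omega_e\ee^{\ii V}=\ii y_e\ee^{\ii V_e}$. Hence, for every function $U$,
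\begin{equation}\label{ibp}
\bigl|\E[\omega_e\ee^{\ii V}U]\bigr|\le pq\,\E|\Delta_eU| .
\end{equation}

\emph{Step 1: an integrable bound.} Let $\Omega=\sum_e\omega_e$ and $\mu=\E\Omega=2\sigma^2\E\sin\chi_e$. By \eqref{D2}, w.o.p.
\[
|\Delta_f\Omega|\le2+|t|\sum_e|y_e|\,|\Delta_f\Delta_eR|=O(1).
\]
So $\E|\Omega-\mu|^2=O(\sigma^2)$ by \eqref{ES}. Multiply the identity $\mu^2=(\Omega-\mu)^2-\Omega(\Omega-2\mu)$ by $\ee^{\ii V}$, take expectations, and apply \eqref{ibp} with $U=\Omega-2\mu$. This gives $\mu^2|\E\ee^{\ii V}|=O(\sigma^2)$.

By \eqref{D1}, the function $\theta\mapsto-\E\sin\chi_e$ converges to $\sin(\theta/2)$ in $C^1[-\pi,\pi]$. Its value at $0$ is $O(|k|\beta)$. It therefore has a zero $\theta^*=O(|k|\beta)$, and its modulus is at least $c|\theta-\theta^*|$ on $[-\pi,\pi]$. Thus
\begin{equation}\label{dom}
|\E\ee^{\ii V}|\le\frac C{1+\sigma^2(\theta-\theta^*)^2}.
\end{equation}

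\emph{Step 2: $k=0$, or $\rho$ bounded.} Here $\sigma\theta^*=O(1)$. For $\theta=u/\sigma$ with $u$ fixed, \eqref{joint} and $\rho=o(\sigma)$ give
\[
\E\ee^{\ii V}-\ee^{-2\pi^2k^2\rho^2-u^2/2}\to0 .
\]
The claim follows from \eqref{dom} by dominated convergence in $u$.

\emph{Step 3: $k\ne0$ and $\rho\to\infty$.} By \eqref{dom} it suffices to show that $\E\ee^{\ii V}\to0$ uniformly for $|\theta|\le1$. For these $\theta$ we have $|t|\ge1$, and $|\chi_e|\le1$ w.o.p. By Lemma \ref{lem:spread},
\[
b:=\tfrac12\E|\chi_e|\ge\tfrac14\E|\chi_e-\E\chi_e|\ge c\beta .
\]
Let $g(x)=\max(-1,\min(1,x/b))$ and $\Omega'=\sum_eg(\chi_e)\omega_e$. Since $\chi_e$ does not depend on $a_e$, \eqref{ibp} gives $\E[\Omega'\ee^{\ii V}]=0$. For $|x|\le1$ we have $g(x)\sin x\ge(|x|-b)/2$, so $\E\Omega'\ge\sigma^2b/2$.

The function $g(x)\sin x$ is bounded and $2$-Lipschitz. As in Step 1, $\operatorname{Re}\Omega'$ therefore has variance $O(\sigma^2)$. The function $g(x)\cos x$ is bounded and $(2/b)$-Lipschitz, so \eqref{div} gives $\E(\operatorname{Im}\Omega')^2\le\sigma^2+Cb^{-2}\cE_2(R)$. Since $\sigma b\ge c\rho$, Lemma \ref{lem:spread} yields
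\[
|\E\ee^{\ii V}|\le\frac{\|\Omega'-\E\Omega'\|_2}{\E\Omega'}\le C\Bigl(\frac1\rho+\frac{\sqrt{\cE_2(R)}}{\rho^2}\Bigr)\to0 .\qedhere
\]
\end{proof}

Esseen's concentration inequality \cite[Chapter III]{Pet} and the case $k=0$ give
\begin{equation}\label{anti}
\sup_y\P(y\le F\le y+1)\le C\int_{-1}^1|\varphi(t)|\,\mathrm dt=O(1/\sigma).
\end{equation}

\section{The skewness term}

Near $t=0$ Proposition \ref{prop:cf} is too weak to give the distribution function up to $o(1/\sigma)$, so we use Stein's method there. Let $W=F/\varsigma=(K-\E K)/s$. By \eqref{vs} and \eqref{joint}, $W\Rightarrow\fN$. Put
\[
\Gamma=\frac12\sum_e|y_e|\,\Delta_eW\,\Delta_e\tilde W .
\]

\begin{lem}\label{lem:gamma}
We have $\bigl\|\Gamma-1-\frac{5-4p}{2\sigma}W\bigr\|_2=o(1/\sigma)$.
\end{lem}

\begin{proof}
Since $\E|y_e|=2pq$, \eqref{cov} gives $\E\Gamma=1$. Insert $|y_e|=2pq+(q-p)y_e$, $\Delta_eF=\Delta_eR-1$ and $\Delta_e\tilde F=\Delta_e\tilde R-1$ to get
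\[
2\varsigma^2\Gamma=\sum_e|y_e|-2pq\sum_e\Delta_e(R+\tilde R)-(q-p)(\cL R+R)+\sum_e|y_e|\Delta_eR\,\Delta_e\tilde R .
\]
We evaluate each term up to a constant and an error $o(\sigma)$ in $L^2$. The first is $(q-p)\bar M$. By \eqref{D3} the differences of the second are $-6q+o(1)$ w.o.p., so by \eqref{ES} it is $-6q\bar M$. The third is negligible by \eqref{ES}, because $\cE_1(R)+\cE_2(R)=o(\sigma^2)$. The fourth has differences $o(1)$ w.o.p., by \eqref{D1} and \eqref{D2}, so it is negligible too. The total is $-(5-4p)\bar M$, and $\|\bar M+\sigma W\|_2=o(\sigma)$.
\end{proof}

Fix a symmetric variable $\zeta$, independent of $G$, with a Schwartz density and with characteristic function $\hat\zeta$ supported in $[-1,1]$. Such a density is obtained by squaring the Fourier transform of a suitable smooth even bump function. Put
\[
\sG_b(y)=\P(F+b\zeta\le y),\qquad\Psi(x)=\Phi(x)+\frac{5-4p}{6\sigma}(1-x^2)\phi(x).
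\]

\begin{prop}\label{prop:stein}
There is a constant $C$ such that, for every fixed $B\ge1$,
\[
\limsup_{n\to\infty}\ \sigma\sup_y|\sG_B(y)-\Psi(y/\varsigma)|\le C/B .
\]
\end{prop}

\begin{proof}
Let $g_z$ be the bounded solution of $g_z'(w)-wg_z(w)=\one_{\{w\le z\}}-\Phi(z)$. By \cite[Lemma 2.3]{CGS}, the functions $g_z$, $g_z'$ and $wg_z(w)$ are bounded by $1$ in modulus, and the last one is increasing. In particular, $g_z'$ has total variation at most $3$. Gaussian integration by parts gives, as in \cite{NP},
\[
\E[\fN g_z'(\fN)]=-\tfrac13\E\bigl[(\fN^3-3\fN)\one_{\{\fN\le z\}}\bigr]=\tfrac13(z^2-1)\phi(z).
\]
Since $W\Rightarrow\fN$ and $\E W^2=1$, we have $\E[W\one_{\{W\le t\}}]\to\E[\fN\one_{\{\fN\le t\}}]$ uniformly in $t$. The bound on the total variation now yields
\begin{equation}\label{unif}
\sup_z\bigl|\E[Wg_z'(W)]-\tfrac13(z^2-1)\phi(z)\bigr|\to0 .
\end{equation}

Let $x=y/\varsigma$, $\epsilon=B/\varsigma$, $\psi(w)=\P(w+\epsilon\zeta\le x)$ and $g(w)=\E g_{x-\epsilon\zeta}(w)$. Then $g'-wg=\psi-\E\psi(\fN)$. Differentiating twice gives
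\[
|g'''(w)|\le3+w^2+|w\psi'(w)|+|\psi''(w)|\le\frac{C(1+w^2)}\epsilon+\frac C{\epsilon^2+(w-x)^2}.
\]
By \eqref{anti}, $W$ falls in any interval of length $\epsilon$ with probability at most $C\epsilon$. Hence, with $C$ independent of $B$,
\begin{equation}\label{g3}
\E\sup_{|w-W|\le2\epsilon}|g'''(w)|\le C/\epsilon .
\end{equation}

Let $W_e^0$ and $W_e^1$ be the values of $W$ at $a_e=0$ and $a_e=1$. The trapezoidal rule gives
\[
\Delta_eg(W)=\tfrac12\bigl(g'(W_e^0)+g'(W_e^1)\bigr)\Delta_eW+O\bigl(|\Delta_eW|^3\sup|g'''|\bigr),
\]
where the supremum is taken between $W^0_e$ and $W^1_e$. Averaging $|y_e|g'(W)$ over $a_e$ gives $pq(g'(W^0_e)+g'(W^1_e))$. By \eqref{D1}, both $|\Delta_eW|$ and $|\Delta_e\tilde W|$ are at most $2/\varsigma$ w.o.p. So \eqref{cov} and \eqref{g3} imply
\[
\bigl|\E[Wg(W)]-\E[\Gamma g'(W)]\bigr|\le\frac{C\sigma^2}{\varsigma^4\epsilon}\le\frac{C'}{B\sigma}.
\]
By Lemma \ref{lem:gamma}, we therefore have, up to an error $(C'/B+o(1))/\sigma$,
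\[
\sG_B(y)=\E\psi(W)=\E\psi(\fN)-\frac{5-4p}{2\sigma}\,\E[Wg'(W)].
\]
By \eqref{unif} the right-hand side is $\E\Psi(x-\epsilon\zeta)+o(1/\sigma)$. Since $\zeta$ is symmetric, $\E\Psi(x-\epsilon\zeta)=\Psi(x)+O(\epsilon^2)$, and $\epsilon^2=o(1/\sigma)$.
\end{proof}

\section{Proof of Theorem \ref{main}}

The asymptotics of $h$ and $s$ were obtained in Sections 3 and 4. Put
\[
\sG(y)=\P(F\le y),\qquad\sQ(y)=\Psi(y/\varsigma)+\sigma^{-1}\phi(y/\varsigma)\,S_\rho(y-Np).
\]
We must show that $\sup|\sG-\sQ|=o(1/\sigma)$. Comparing Fourier series gives $S_\rho(x)=\E[\frac12-\{x-\rho\fN\}]$, where $\{\cdot\}$ is the fractional part. Hence
\begin{equation}\label{theta}
|S_\rho|\le\frac12,\qquad1+S_\rho'(x)=\sum_{j\in\Z}\frac1\rho\,\phi\Bigl(\frac{x-j}\rho\Bigr).
\end{equation}

\emph{Step 1: smoothing at any fixed scale.} Fix $b>0$ and $B\ge1$. By Fourier inversion,
\[
\sG_b(y)-\sG_B(y)=\frac1{2\pi}\int\ee^{-\ii ty}\varphi(t)\nu(t)\,\mathrm dt,\qquad\nu(t)=\frac{\ii\,(\hat\zeta(bt)-\hat\zeta(Bt))}t .
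\]
The function $\nu$ is continuous and compactly supported, and $\nu(0)=0$. Apply Proposition \ref{prop:cf} on the finitely many intervals $2\pi k+[-\pi,\pi]$ that meet its support. Uniformly in $y$, the difference equals
\[
\frac{\phi(y/\sigma)}\sigma\sum_{k\ne0}\nu(2\pi k)\,\ee^{-2\pi\ii k(y-Np)-2\pi^2k^2\rho^2}+o(1/\sigma).
\]
For $k\ne0$ we have $\nu(2\pi k)=\ii\hat\zeta(2\pi kb)/(2\pi k)$, so the sum is $\E S_\rho(y-Np-b\zeta)$, whatever the value of $B$. By \eqref{vs} we may replace $\phi(y/\sigma)$ by $\phi(y/\varsigma)$. Letting $B\to\infty$ in Proposition \ref{prop:stein} gives, uniformly in $y$,
\begin{equation}\label{smoothed}
\sG_b(y)=\Psi(y/\varsigma)+\sigma^{-1}\phi(y/\varsigma)\,\E S_\rho(y-Np-b\zeta)+o(1/\sigma).
\end{equation}

\emph{Step 2: removing the smoothing.} Fix $0<\delta<1/8$ and take $b=\delta^2$. Conditioning on $\zeta$ and using \eqref{anti},
\[
\sG(y)-\sG_b(y+\delta)\le\P(y+\delta-b\zeta<F\le y)\le\frac C\sigma\,\E\bigl[(1+|\zeta|)\one_{\{|\zeta|>1/\delta\}}\bigr]\le\frac{C\delta}\sigma .
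\]
In the same way $\sG_b(y-\delta)-\sG(y)\le C\delta/\sigma$. With \eqref{smoothed} and $|S_\rho|\le\frac12$ we get
\[
\sigma|\sG(y)-\sQ(y)|\le C\delta+\sup_{|r|\le2\delta}|S_\rho(y-Np+r)-S_\rho(y-Np)|+o(1).
\]
If $\rho$ is bounded away from $0$, then $S_\rho'$ is bounded, and the theorem follows on letting $\delta\to0$. It remains to treat $\rho\to0$. Then $S_\rho'$ is bounded on $[\frac14,\frac34]$ by \eqref{theta}, and we obtain
\begin{equation}\label{half}
\sG(y)=\sQ(y)+o(1/\sigma)\qquad\text{uniformly for }y\in Np+\tfrac12+\Z .
\end{equation}

\emph{Step 3: the remaining points when $\rho\to0$.} Consider any sequence $y=y_m+r$, where $y_m=Np-m$, $m\in\Z$ and $|r|\le\frac12$. By \eqref{theta},
\begin{equation}\label{incr}
\sQ(y_m+r)-\sQ(y_m-\tfrac12)=\sigma^{-1}\phi(y_m/\varsigma)\,\Phi(r/\rho)+o(1/\sigma).
\end{equation}
By \eqref{half} it suffices to prove the same formula for $\sG$, and we already know it for $r=\frac12$. If $|y_m|/\sigma\to\infty$, this case and monotonicity give the formula for all $r$.

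Now let $y_m=O(\sigma)$. On $\{M=m\}$ we have $F=y_m+R$. The de Moivre--Laplace theorem and Proposition \ref{prop:cond} show that
\[
\P(M=m,\ y_m-\tfrac12<F\le y_m+r)
\]
equals the right-hand side of \eqref{incr}, uniformly in $r$. Comparing at $r=\frac12$, we see that
\[
\P(M\ne m,\ y_m-\tfrac12<F\le y_m+\tfrac12)=o(1/\sigma).
\]
Hence \eqref{incr} holds for $\sG$, and Theorem \ref{main} is proved.\qed

\begin{proof}[Proof of Corollary \ref{cor:main}]
a) Both $\phi(x)$ and $|1-x^2|\phi(x)$ are maximal at $x=0$, and $S_\rho$ is odd. This gives the upper bound. The function $x\mapsto S_\rho(sx/h-Np)$ has period $1/\varsigma\to0$, so it attains its maximum at a point $x=o(1)$. This gives the lower bound. The limits of $\max S_\rho$ follow from the defining series as $\rho\to\infty$, and from $S_\rho(x)=\E[\frac12-\{x-\rho\fN\}]$ as $\rho\to0$.

b) With $y=x/h-Np$, Theorem \ref{main} gives, uniformly in $x$,
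\[
\sigma\,\P(x<K-\E K\le x+bh)=\phi(x/s)\bigl[b+S_\rho(y+b)-S_\rho(y)\bigr]+o(1).
\]
If $nq^3\to\infty$, then $S_\rho\to0$ uniformly. Otherwise $\rho$ is bounded along a subsequence. The first sine coefficient of $S_\rho(\cdot+\frac12)-S_\rho$ is $-\frac2\pi\ee^{-2\pi^2\rho^2}$, so along this subsequence its supremum norm is bounded away from $0$. The local limit theorem then fails for $b=\frac12$ at some $x\in[0,h]$.
\end{proof}

\appendix
\section{Auxiliary results}

\begin{lem}\label{lem:typ}
Under \eqref{A}, and for $C_0$ large enough, $G$ is typical w.o.p.
\end{lem}

\begin{proof}
Degrees and numbers of common neighbors are binomial with variance at most $d$. By Bernstein's inequality, each of the first two conditions in \eqref{typ} fails for given vertices with probability at most $2\ee^{-c\varepsilon^2d}$, and $\varepsilon^2d/\log n\to\infty$.

The matrix $Y$ is symmetric, with independent centered entries bounded by $1$, and the variances in each row sum to $dq$. For such matrices, \cite[Corollary 3.12 and Remark 3.13]{BvH} gives absolute constants $C,c>0$ with
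\[
\P\bigl(\|Y\|\ge C\sqrt{dq}+t\bigr)\le n\ee^{-ct^2}\qquad(t\ge0).
\]
Take $t=d\xi$. Then $t^2\ge dq+(d\log n/n)^2$. The first summand is $\gg\log n$ when $p\le\frac12$, and the second is when $p\ge\frac12$.
\end{proof}

The next lemma is a standard fact about centered subgraph counts, cf.\ \cite{Jan}. We include a proof that covers our whole range.

\begin{lem}\label{lem:joint}
If $npq\to\infty$, then $\bar M$, $\ZP$ and $\ZT$, each divided by its standard deviation, converge jointly to independent standard normal variables.
\end{lem}

\begin{proof}
The three variables are centered and orthogonal. So it suffices to show that every normalized joint cumulant of order $r\ge3$ tends to $0$. Expand it over tuples $S_1,\dots,S_r$ of edges, paths and triangles. Let $j$ be the number of trees among them, and $L=\sum_i|S_i|$ their total number of edges. With $w=npq$, the normalization is of order $w^{L/2}n^{j/2}$.

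A tuple contributes only if its union is connected and each edge of the union is used at least twice. If the union has $v$ vertices and $a$ edges, then $a\le L/2$ and the cumulant of the tuple is $O((pq)^a)$. After normalization, all such tuples together contribute
\[
O\bigl(w^{a-L/2}\,n^{v-a-j/2}\bigr).
\]
If $j\ge3$, this tends to $0$ because $v-a\le1$. Otherwise a triangle occurs, so $v\le a$, and the bound tends to $0$ unless $j=0$ and $v=a$. In that last case the union is a single triangle. Then $a=3<L/2$, and the bound tends to $0$ as well.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BvH} A.~S. Bandeira and R.~van Handel, Sharp nonasymptotic bounds on the norm of random matrices with independent entries, \emph{Ann. Probab.} 44 (2016), 2479--2506.

\bibitem{BK} T.~M. van Belle and A.~Klimovsky, A central limit theorem for expected meeting times on Erd\H{o}s--R\'enyi graphs, arXiv:2612.00436.

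\bibitem{BSS} R.~Berkowitz, A.~Sah and M.~Sawhney, Number of arithmetic progressions in dense random subsets of $\Z/n\Z$, \emph{Israel J. Math.} 244 (2021), 589--620.

\bibitem{BCK} M.~Bodirsky, L.~Ciardo and M.~Kang, The Kemeny--Braess paradox in random graphs, arXiv:2610.24143.

\bibitem{CGS} L.~H.~Y. Chen, L.~Goldstein and Q.-M. Shao, \emph{Normal Approximation by Stein's Method}, Springer, 2011.

\bibitem{Ess} C.-G. Esseen, Fourier analysis of distribution functions, \emph{Acta Math.} 77 (1945), 1--125.

\bibitem{FL} X.~Fang and S.-H. Liu, Edgeworth expansion by Stein's method, arXiv:2211.04174.

\bibitem{GJS} B.~Granet, F.~Joos and J.~Schrodt, Hitting times in the binomial random graph, arXiv:2405.10756.

\bibitem{Jan} S.~Janson, Orthogonal decompositions and functional limit theorems for random graph statistics, \emph{Mem. Amer. Math. Soc.} 111 (1994), no.~534.

\bibitem{Lov} L.~Lov\'asz, Random walks on graphs: a survey, in \emph{Combinatorics, Paul Erd\H{o}s is Eighty, Vol.~2}, J\'anos Bolyai Math. Soc., 1996, 353--397.

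\bibitem{LTe} M.~L\"owe and S.~Terveer, A central limit theorem for the mean starting hitting time for a random walk on a random graph, arXiv:2003.13011 (March 2020); journal version in \emph{J. Theoret. Probab.} 36 (2023), 779--810.

\bibitem{LTe25} M.~L\"owe and S.~Terveer, A central limit theorem for the average target hitting time for a random walk on a random graph, \emph{Electron. Commun. Probab.} 30 (2025), Paper No.~27.

\bibitem{LTo} M.~L\"owe and F.~Torres, On hitting times for a simple random walk on dense Erd\H{o}s--R\'enyi random graphs, \emph{Statist. Probab. Lett.} 89 (2014), 81--88.

\bibitem{NP} I.~Nourdin and G.~Peccati, Stein's method and exact Berry--Esseen asymptotics for functionals of Gaussian fields, \emph{Ann. Probab.} 37 (2009), 2231--2261.

\bibitem{NPR} I.~Nourdin, G.~Peccati and G.~Reinert, Stein's method and stochastic analysis of Rademacher functionals, \emph{Electron. J. Probab.} 15 (2010), 1703--1742.

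\bibitem{OS} A.~Ottolini and S.~Steinerberger, Concentration of hitting times in Erd\H{o}s--R\'enyi graphs, arXiv:2304.04289.

\bibitem{Pet} V.~V. Petrov, \emph{Sums of Independent Random Variables}, Springer, 1975.

\bibitem{RR} A.~R\"ollin and N.~Ross, Local limit theorems via Landau--Kolmogorov inequalities, \emph{Bernoulli} 21 (2015), 851--880.

\bibitem{SS} A.~Sah and M.~Sawhney, Local limit theorems for subgraph counts, arXiv:2006.11369.

\bibitem{Syl} J.~Sylvester, Random walk hitting times and effective resistance in sparsely connected Erd\H{o}s--R\'enyi random graphs, arXiv:1612.00731.

\end{thebibliography}

\end{document}
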